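\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FZ}{\mathcal{F}_{Z}}
\newcommand{\FNL}{\mathcal{F}_{Z,NL}}
\newcommand{\vv}{\mathbf{v}}

\title{A short proof of the Vizuete--Hendrickx identifiability theorem for
nonlinear acyclic networks with partial excitation and measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Vizuete and Hendrickx on
additive networks over a known directed acyclic graph (DAG), with edge functions
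that are analytic, nonlinear and zero at the origin. The theorem guarantees
identifiability when the sources are excited, the sinks are measured, every
other node is excited or measured, the in-neighbors of each node are reached by
vertex-disjoint paths from excited nodes, and the nonlinear network matrix is
generic. First, we recover the output of every unmeasured node from one identity
for the second derivatives of its first out-neighbor. Then, we recover the edges
from the linear independence of gradients. Besides elementary calculus and
linear algebra, the proof uses only that a nonzero analytic function of one
variable has isolated zeros. It applies to arbitrary delays and does not need
the surjectivity of the edge functions assumed in the original statement.
\end{abstract}

\section{Introduction}

In a network of interacting systems, actuators and sensors can usually be placed
at only some of the nodes, and one wants to know whether a given placement
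determines the dynamics on all the edges. For linear networks, this question is
closely tied to vertex-disjoint paths \cite{HGB}. For additive nonlinear
networks, it was studied in \cite{VHstatic,VHfull} when all the nodes are
excited. Vizuete and Hendrickx \cite[Theorem~1]{VH} then treated directed
acyclic graphs (DAGs) in which the sources are excited, the sinks are measured,
and each other node is excited or measured. Under a genericity assumption, they
showed that a vertex-disjoint path condition suffices to identify analytic,
nonlinear, surjective edge functions that vanish at the origin.

Their proof has two stages. The first reduces the problem to the case where all
the nodes are measured. It selects a special topological ordering and repeatedly
identifies an edge, solves a functional equation of the form
$f(x+g)=f(x+\tilde g)+h$, and removes a node from the graph. The last two
operations rest on lemmas from \cite{VHfull}. The second stage is an induction
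that combines a generic rank result of \cite{HGB}, a local surjectivity theorem,
and the identity theorem in several variables. We know of no other proof of the
theorem, and later work on related models keeps these tools: those of the first
stage for fully excited networks in continuous time \cite{AVHM}, and those of
the second for fully measured non-additive networks \cite{VHpath}.

In this work, we keep the two stages and reduce each of them to an application
of the chain rule. The main observation is that the unmeasured outputs can be
found without identifying any edge. If $j$ is excited by a constant $v_j$ and
$i$ is its first out-neighbor in any topological ordering, their outputs satisfy
\begin{equation}\label{eq:ratio}
\nabla y_j=\frac{\nabla\partial_j y_i}{\partial_j^2y_i},
\qquad \partial_j=\frac{\partial}{\partial v_j},
\end{equation}
wherever the denominator is nonzero. No edge function appears in
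\eqref{eq:ratio}, so there is no functional equation to solve and no node to
remove. Once the outputs are known, the derivatives of the edges entering a node
solve a linear system, and each node is treated on its own.

Several ingredients are borrowed. Differentiating once, with respect to the
input of a node that has a single path to the measured node, is an idea of
\cite{VHfull}; it is combined with constant inputs in \cite{AVHM}. Eliminating
an outer function through a ratio of partial derivatives is classical
\cite{Leontief}. The zero--one weights in Lemma~\ref{lem:rank} come from the
proof of \cite[Proposition~V.1]{HGB}, and are also used in \cite{VHpath}.
Separating the terms of an additive relation by independent gradients is
standard; see, e.g., \cite[proof of Theorem~5, Step~6]{Fronzi}. Our contribution
is the use of \eqref{eq:ratio} along first out-neighbors, and the resulting
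proof, which invokes no result from these papers.

\section{Problem formulation}

\subsection{Model class}

The setting is that of \cite{VH}. Let $G=(V,E)$ be a known DAG on
$V=\{1,\ldots,n\}$, where $(i,j)\in E$ denotes an edge from $j$ to $i$, and let
$\NN_i$ be the set of in-neighbors of $i$. We label the nodes in any topological
order, so that $j<i$ for $j\in\NN_i$. The outputs obey
\begin{equation}\label{eq:model}
y_i^k=u_i^{k-1}+\sum_{j\in\NN_i}f_{i,j}\big(y_j^{k-m_{i,j}}\big),
\qquad k\in\mathbb{Z},
\end{equation}
with arbitrary fixed positive integer delays $m_{i,j}$. The sets of excited and
measured nodes are $\NN^e$ and $\NN^m$. The signal $u_i$ is free for $i\in\NN^e$
and zero otherwise. Since $G$ is acyclic, $y_i^k-u_i^{k-1}$ is a function $F_i$
of finitely many past values of the excitation signals. Measuring $i$ means
knowing $F_i$.

\subsection{Identifiability}

We compare the true family $\{f\}$ of edge functions with a second family
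$\{\tilde f\}$ on the same graph, and mark with a tilde everything generated by
the latter.

\begin{definition}[Identifiability]
The network with edge functions $\{f\}$ is identifiable in a class $\mathcal F$
if $\{f\}$ is the only family $\{\tilde f\}$ of functions in $\mathcal F$ such
that $\tilde F_i=F_i$ for all $i\in\NN^m$.
\end{definition}

\begin{definition}[Classes of functions]
The class $\FZ$ consists of the analytic functions $f:\R\to\R$ with $f(0)=0$.
Such a function is \emph{nonlinear} if $f''\not\equiv0$. The class $\FNL$ of
\cite{VH} consists of the nonlinear surjective functions in $\FZ$.
\end{definition}

\subsection{Constant excitations}

Constant signals will be enough. Take $u_i^k=v_i$ for all $k$, where
$\vv=(v_i)_{i\in\NN^e}$ is arbitrary and $v_i=0$ for $i\notin\NN^e$. Whatever
the delays, the outputs are then constant in time and are given recursively by
\begin{equation}\label{eq:static}
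y_i(\vv)=v_i+\sum_{j\in\NN_i}f_{i,j}\big(y_j(\vv)\big).
\end{equation}
For edge functions in $\FZ$, each $y_i$ is a smooth function on $\R^{|\NN^e|}$
with $y_i(0)=0$. Moreover, $F_i=\tilde F_i$ implies $y_i=\tilde y_i$. We write
$\nabla$ for the gradient with respect to $\vv$.

\section{Recovery of the unmeasured outputs}

We first show that the measured outputs determine all the others. Neither
genericity nor vertex-disjoint paths are needed here.

\begin{proposition}[Unmeasured outputs]\label{prop:outputs}
Suppose that every unmeasured node is excited and is not a sink. Let $\{f\}$ and
$\{\tilde f\}$ be families in $\FZ$, with every $f_{i,j}$ nonlinear. If
$y_i=\tilde y_i$ for all $i\in\NN^m$, then $y_i=\tilde y_i$ for all $i\in V$.
\end{proposition}

\begin{IEEEproof}
Otherwise, let $j$ be the largest node with $y_j\ne\tilde y_j$. It is
unmeasured, so it is excited and has an out-neighbor. Let $i$ be its smallest
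out-neighbor. Since $i>j$, we have $y_i=\tilde y_i$.

There is no path from $j$ to a node $\ell<i$ with $\ell\neq j$, so the outputs
of these nodes do not depend on $v_j$. Hence \eqref{eq:static} gives
\[
\partial_jy_j=1,\qquad \partial_jy_i=f_{i,j}'(y_j),
\]
and the same holds with tildes. Taking gradients,
\begin{equation}\label{eq:key}
f_{i,j}''(y_j)\,\nabla y_j=\nabla\partial_jy_i
=\tilde f_{i,j}''(\tilde y_j)\,\nabla\tilde y_j .
\end{equation}
The $v_j$-component of \eqref{eq:key} reads
$f_{i,j}''(y_j)=\tilde f_{i,j}''(\tilde y_j)$. Therefore
$\nabla y_j=\nabla\tilde y_j$ at every point where $f_{i,j}''(y_j)\neq0$. These
points are dense, because $f_{i,j}''$ has isolated zeros and $y_j$ equals $v_j$
plus a constant on each line parallel to the $v_j$-axis. By continuity,
$\nabla y_j=\nabla\tilde y_j$ everywhere. Since $y_j(0)=\tilde y_j(0)=0$, we get
$y_j=\tilde y_j$, a contradiction.
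\end{IEEEproof}

\begin{remark}[Time-varying signals]
The same proof works with the values of the excitation signals at different
times as independent variables: replace $y_i$, $y_j$ and $v_j$ by $y_i^k$,
$y_j^{k-m_{i,j}}$ and $u_j^{k-m_{i,j}-1}$. It then shows that $F_i=\tilde F_i$
for all $i\in\NN^m$ implies $F_i=\tilde F_i$ for all $i\in V$, which gives the
full measurement equivalence \cite[Proposition~3]{VH}. We will not need this
version.
\end{remark}

\section{Identifiability from vertex-disjoint paths}

\subsection{Generic nonlinear network matrix}

The nonlinear network matrix of \cite{VH} collects the derivatives of the edge
functions when all the delayed values of each excitation signal are set equal.
In our notation, it is the $n\times n$ matrix $J_G(\vv)$ with entries
$f_{i,j}'(y_j(\vv))$ for $(i,j)\in E$ and zero elsewhere. Let
$T_G(\vv)=(I-J_G(\vv))^{-1}$.

Call $W\in\R^{n\times n}$ a \emph{weighting} of $G$ if $W_{i,j}=0$ for
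$(i,j)\notin E$. A weighting is strictly triangular, so
$(I-W)^{-1}=I+W+\cdots+W^{n-1}$. The $(i,j)$ entry of this matrix is the sum,
over the paths from $j$ to $i$, of the products of their edge weights. Paths of
length zero are allowed throughout. The following is
\cite[Definition~6 and Assumption~2]{VH}.

\begin{assumption}[Genericity]\label{ass:generic}
There is a point $\vv^*$ such that the rank of each submatrix of $T_G(\vv^*)$
equals the maximum, over the weightings $W$, of the rank of the corresponding
submatrix of $(I-W)^{-1}$.\footnote{Requiring nonzero weights on all the edges
gives the same maximum, since a nonzero minor stays nonzero under small
perturbations.}
\end{assumption}

We impose this assumption only on the true family $\{f\}$.

\subsection{Identifiability of DAGs}

\begin{theorem}[DAGs]\label{thm:main}
Let the edge functions of a DAG be nonlinear functions in $\FZ$ that satisfy
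Assumption~\ref{ass:generic}. Suppose that:
\begin{enumerate}
\item $\NN^e$ contains the sources, $\NN^m$ contains the sinks, and
$\NN^e\cup\NN^m=V$.
\item For each node $i$, there are pairwise vertex-disjoint paths $P_j$,
$j\in\NN_i$, such that $P_j$ starts at an excited node and ends at $j$.
\end{enumerate}
Then the network is identifiable in $\FZ$.
\end{theorem}

Since $\FNL\subset\FZ$, this contains \cite[Theorem~1]{VH}, which is the case
where both families lie in $\FNL$ and $|\NN^e|+|\NN^m|=n$. Genericity and the
paths enter the proof only through the next lemma.

\begin{lemma}[Independent gradients]\label{lem:rank}
Under the hypotheses of Theorem~\ref{thm:main}, for each node $i$ the vectors
$\nabla y_j(\vv^*)$, $j\in\NN_i$, are linearly independent.
\end{lemma}

\begin{IEEEproof}
Let $y=(y_1,\ldots,y_n)^\top$. For $s\in\NN^e$, differentiating
\eqref{eq:static} gives $\partial_sy=e_s+J_G\,\partial_sy$, where $e_s$ is the
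$s$-th unit vector. Thus $\partial_sy_j=[T_G]_{j,s}$, and the vectors in
question are the rows of the $\NN_i\times\NN^e$ submatrix of $T_G(\vv^*)$.

Let $W$ have weight $1$ on the edges of the paths $P_j$ and $0$ elsewhere, and
let $s_j$ be the first node of $P_j$. Since the paths are disjoint, the matrix
$\big([(I-W)^{-1}]_{j,s_\ell}\big)_{j,\ell\in\NN_i}$ is the identity. By
Assumption~\ref{ass:generic}, the submatrix of $T_G(\vv^*)$ therefore has rank
$|\NN_i|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\{\tilde f\}$ be a family in $\FZ$ with $\tilde F_i=F_i$ for all
$i\in\NN^m$. By Proposition~\ref{prop:outputs}, $y_i=\tilde y_i$ for all
$i\in V$. Fix $i$ and put $h_j=f_{i,j}-\tilde f_{i,j}$ for $j\in\NN_i$.
Subtracting the two versions of \eqref{eq:static} and taking gradients, we get
\[
\sum_{j\in\NN_i}h_j'(y_j)\,\nabla y_j=0 .
\]
By Lemma~\ref{lem:rank} and continuity, these gradients are linearly independent
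on an open ball $U$ around $\vv^*$. Hence each $h_j'$ vanishes on $y_j(U)$,
which is an interval of positive length because $\nabla y_j\neq0$ on $U$. Being
analytic, $h_j'$ vanishes on $\R$. Since $h_j(0)=0$, we conclude that
$f_{i,j}=\tilde f_{i,j}$.
\end{IEEEproof}

The following example shows both stages on a small network.

\begin{figure}[!t]
\centering
\begin{tikzpicture}[>=stealth,
exc/.style={circle,draw,thick},
mea/.style={circle,draw,thick,fill=black!25}]
\small
\node[exc] (1) at (0,0) {1};
\node[exc] (2) at (0,1.7) {2};
\node[mea] (3) at (2.4,1.7) {3};
\node[mea] (4) at (2.4,0) {4};
\node[mea] (5) at (4.5,0.85) {5};
\draw[->,very thick] (1) -- node[left] {$f_{2,1}$} (2);
\draw[->,very thick] (2) -- node[above] {$f_{3,2}$} (3);
\draw[->] (1) -- node[right,yshift=-1.5mm] {$f_{3,1}$} (3);
\draw[->] (1) -- node[below] {$f_{4,1}$} (4);
\draw[->] (3) -- node[above,xshift=2mm] {$f_{5,3}$} (5);
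\draw[->] (4) -- node[below,xshift=2mm] {$f_{5,4}$} (5);
\end{tikzpicture}
\caption{The DAG of \cite[Fig.~6]{VH}, relabeled in topological order. White
nodes are excited and gray nodes are measured. A thick edge joins each
unmeasured node to its smallest out-neighbor.}
\label{fig:example}
\end{figure}

\begin{example}
In Fig.~\ref{fig:example}, let the edge functions be nonlinear functions in
$\FZ$. The measured node $3$ has the output
\[
y_3=f_{3,1}(v_1)+f_{3,2}\big(v_2+f_{2,1}(v_1)\big).
\]
On the dense set where $\partial_2^2y_3\neq0$, formula \eqref{eq:ratio} reads
\[
\frac{\nabla\partial_2y_3}{\partial_2^2y_3}
=\big(f_{2,1}'(v_1),\,1\big)=\nabla y_2,
\]
so $y_2$ is obtained without knowing $f_{3,1}$ or $f_{3,2}$. For the second
stage, the gradients of $y_1$ and $y_2$ have determinant $1$, and those of $y_3$
and $y_4$ have determinant $-f_{3,2}'(y_2)f_{4,1}'(v_1)$, which is not
identically zero. The conclusion of Lemma~\ref{lem:rank} thus holds at some
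point, and the proof above shows that this network is identifiable in $\FZ$ for
every such choice of edge functions.
\end{example}

\section{Conclusions}

We proved the identifiability theorem of \cite{VH} by differentiating the
response to constant excitations. Second derivatives determine the unmeasured
outputs, and, under genericity and the vertex-disjoint path condition, first
derivatives determine the edges. Surjectivity is never used, so the theorem also
holds for edge functions whose range is not all of $\R$, a case left for future
work in \cite{VH}. Nonlinearity is used on only one edge per unmeasured node,
the edge to its smallest out-neighbor.

Acyclicity is what ensures that this edge is the only path between its
endpoints. Finding a substitute for \eqref{eq:ratio} in graphs with cycles is a
natural next question.

\end{document}
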